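# Smooth nonlinear mixtures of many sources can be blindly separated

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear blind source separation (BSS) is ill-posed, and with few sources a smoothness assumption does not repair it. Isomura and Toyoizumi found that linear methods nevertheless separate a random two-layer mixture of many sources, provided that the sensors far outnumber them. We isolate a deterministic property of that mixture, namely that its second derivative has small operator norm $\epsilon$, and prove that this property suffices for identifiability. If two bi-Lipschitz mixing maps with this property generate the same data, their non-Gaussian sources agree with mean squared error $O(\epsilon)$, up to order and sign. The bound is independent of the dimension, optimal in $\epsilon$, and stable under noise and residual dependence. No randomness, parametric form, side information, or extra sensors are needed. In particular, when $d$ sources are scaled to a vector of unit size, all uniformly smooth and well-conditioned mixtures are identifiable with error $O(d^{-1/2})$. These include mixtures for which every linear encoder fails. We also give a polynomial-time blind algorithm. When the sources have nonzero kurtosis and the sensors retain a linear trace of them, it matches supervised regression on a given set of features up to a constant factor and an additive $O(\epsilon^{1/3})$.

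## 1 Introduction

The goal of BSS is to recover independent sources $s$ from observations $x=F(s)$ when $F$ is unknown. For linear $F$, the Darmois–Skitovich theorem determines non-Gaussian sources up to order and scale (Darmois, 1953; Comon, 1994). For nonlinear $F$, there are infinitely many spurious solutions (Hyvärinen & Pajunen, 1999). An early hope, supported by experiments, was that smoothness would exclude them (Almeida, 2003). Smooth counterexamples with two sources showed that it does not (Jutten et al., 2004).

Most identifiability theorems therefore use side information (Khemakhem et al., 2020) or an exact structure. Examples of the latter are post-nonlinear maps (Taleb & Jutten, 1999), isometric and conformal maps (Horan et al., 2021; Buchholz et al., 2022), sparse Jacobians (Zheng et al., 2022), piecewise affine maps (Kivva et al., 2022), and analytic maps of sources with kinked densities (Manring & Huang, 2026). An arbitrarily small smooth perturbation destroys each of these structures. Nguyen & Fu (2025) use a diversity condition on the Jacobian, which needs surplus sensors. The closest robust result is due to Buchholz & Schölkopf (2024). It treats near-isometries by reducing them to slightly perturbed linear mixtures, with constants that depend on the dimension.

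Isomura & Toyoizumi (2021) proposed that dimensionality itself can make the problem solvable; see also Ghosh et al. (2023). They studied $x=Bf(As+a)$ with $d$ sources, $m$ hidden units, $n=m$ sensors, Gaussian $A$, and well-conditioned $B$. For $m\gg d\gg1$, they derived an error of order $d/m+1/d$ for principal component analysis followed by independent component analysis (ICA). Their broader aim was a class of encoders that contains the true inverse, contains no spurious solution, and can be searched reliably. Their linear class contains an approximate inverse because there are so many sensors.

This work gives a nonlinear answer. The error $d/m+1/d$ is the square of a natural bound on the second derivative of their network. We show that such a bound identifies the sources of any well-conditioned mixture, against every rival that obeys the same bounds. The early hope about smoothness is thus correct when there are many sources.

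## 2 Results

### 2.1 Overview

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|Y\|_q=(\mathrm E|Y|^q)^{1/q}$. The *curvature* of a map is
$$|D^2F|=\sup_{|v|=|w|=1}|D^2F[v,w]|.$$

A *source vector* $s\in\mathbb R^d$ has independent components with mean zero and variance one, each having a density whose support is an interval. Let $\Omega$ be the interior of the product of these intervals. A pair $(F,s)$ is an *$(L,\epsilon)$-model* if $F:\Omega\to\mathbb R^n$ is $C^2$ and
$$L^{-1}|v-w|\le|F(v)-F(w)|\le L|v-w|\quad(v,w\in\Omega),\qquad \|D^2F(s)\|_4\le\epsilon. \tag{2.1}$$

We call $s$ *$K$-regular* if each component's density $p$ and distribution function $P$ satisfy $Kp\ge P(1-P)$ almost everywhere. Uniform, Laplace, and all other log-concave laws are regular, as are finite Gaussian mixtures.

To measure the non-Gaussianity of a standardized variable $X$, put $\phi_X(t)=\mathrm Ee^{\mathbf itX}$. For $|t|\le1$ we have $|\phi_X(t)|\ge1/2$, so we may define
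$$b_X(t)=\frac{\mathrm E[Xe^{\mathbf itX}]}{\mathbf it\,\phi_X(t)}-1,\qquad \gamma(X)=\sup_{0<|t|\le1}|b_X(t)|. \tag{2.2}$$
If $\gamma(X)=0$, then $\phi_X(t)=e^{-t^2/2}$ near zero. Hence $\gamma(X)>0$ for every non-Gaussian $X$.

Small curvature does not make $F$ nearly linear. Typical source vectors are at distance of order $\sqrt d$ from each other, so curvature $d^{-1/2}$ can change the Jacobian completely across the data. However, a scalar function of small curvature is nearly affine in each single source, with a nearly constant slope. If all these slopes are small, the function is nearly Gaussian. These two facts drive the proofs, which are given in Methods.

### 2.2 Asymptotic identifiability theorem

**Theorem 1 (asymptotic identifiability).** *Let $(F,s)$ and $(\tilde F,\tilde s)$ be $(L,\epsilon)$-models with $d$ sources that generate the same law of $x$, and let $s$ be $K$-regular. Regard $s=F^{-1}(x)$ and $\tilde s=\tilde F^{-1}(x)$ as functions of the same observation. Then every non-Gaussian source $s_k$ satisfies*
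$$\min_{i,\,\pm}\ \mathrm E(s_k\mp\tilde s_i)^2\le\frac{C\epsilon}{\gamma(s_k)^4}, \tag{2.3}$$
*where $C$ depends only on $K$ and $L$.*

The two models may have different, unknown source distributions, and any number of the other sources may be Gaussian. Sources for which the bound is below $1/2$ have distinct partners, by Bessel's inequality.

To interpret the scale, write $x=\mathcal F(s/\sqrt d)$, so that the input of $\mathcal F$ has unit mean squared length. Suppose that $\mathcal F$ is $L$-bi-Lipschitz with $|D^2\mathcal F|\le L$. Multiplying $x$ by $\sqrt d$ gives an $(L,L/\sqrt d)$-model. **All such mixtures are therefore identifiable with error $O(d^{-1/2})$, even when $n=d$.** In these units, a well-conditioned solution that misses a source by a fixed amount must have curvature of order at least $\sqrt d$.

A trained encoder does not produce exactly independent outputs. The next theorem only requires its discrepancy to be small per coordinate.

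**Theorem 2 (stability).** *Let $s$ be $K$-regular with all $\gamma(s_k)\ge\gamma>0$. Let $F:\mathbb R^d\to\mathbb R^n$ and $G:\mathbb R^n\to\mathbb R^d$ be $C^2$ and $L$-Lipschitz, with curvature at most $\epsilon$ everywhere. Assume $|G(F(v))-G(F(w))|\ge|v-w|/L$ for all $v,w$. Put $u=G(F(s)+\xi)$, where $\xi$ is any noise with $\|\xi\|_2\le\eta\sqrt d$.*

*If the law of $u$ is within 2-Wasserstein distance $\eta\sqrt d$ of the law of some $K$-regular source vector, then for some permutation $\pi$ and signs,*
$$\frac1d\sum_k\mathrm E(s_k\mp u_{\pi(k)})^2\le C(\epsilon+\eta),\qquad C=C(K,L,\gamma). \tag{2.4}$$
*If instead $\xi=0$, the $u_i$ are standardized, and their total correlation $D_{\rm KL}(p_u\,\|\prod_ip_{u_i})$ is at most $\iota d$, then (2.4) holds with $\eta=\iota^{1/8}$.*

Total correlation is the usual ICA cost. Thus, within this class of encoders, a small cost per dimension certifies that most sources have been found.

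**Theorem 3 (optimality).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For $0<\epsilon\le c$ and $d\ge1+\epsilon^{-3}$, there are two $(2,\epsilon)$-models with logistic sources and the same data law for which $\min_{i,\pm}\mathrm E(s_1\mp\tilde s_i)^2\ge c\epsilon$.*

*(b) There is a regular non-Gaussian law such that, for every $d$, two $(3,C)$-models with this source law generate the same data and satisfy $|\mathrm E[s_k\tilde s_i]|\le\sqrt{2/d}$ for all $i,k$.*

Part (a) shows that the mean squared error in (2.3) is truly of order $\epsilon$, rather than the $\epsilon^2$ suggested by a perturbation argument. Part (b) is the classical rotated-Gaussian construction. It shows that bounded curvature is insufficient.

### 2.3 Small curvature covers wide networks and mixtures that defeat linear encoders

**Proposition 1.** *Let $f$ be $C^2$, with $f'>0$ and with $f',f''$ of bounded variation, as for tanh or softplus. Let $A\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/d)$ entries, fix $|a|\le\sqrt m$, and put*
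$$F(s)=\sqrt{d/m}\;Bf(As+a).$$
*For $R\ge1$ there is $C=C(f,R)$ with the following property. Suppose that $m\ge Cd$ and either*

*(i) $n\ge m$ and the singular values of $B$ lie in $[1/R,R]$, or*

*(ii) $n\ge Cd$ and $B$ has independent $\mathcal N(0,1/n)$ entries, independent of $A$.*

*Then, with probability at least $1-Ce^{-d}$, $F$ is $C$-bi-Lipschitz on the ball $|s|\le R\sqrt d$ (on all of $\mathbb R^d$ if $\inf f'>0$), and*
$$\sup_s|D^2F(s)|\le C\big(\sqrt{d/m}+1/\sqrt d\big). \tag{2.5}$$

The ball contains the support of bounded sources. Case (i) is the regime of Isomura & Toyoizumi (2021). Case (ii) allows a fixed number of sensors per source and $m\gg n$, a regime that their theorem excludes. The chain rule preserves bounds of this kind under any fixed number of compositions.

**Proposition 2.** *Fix $\lambda\ge1$ and let the sources be uniform. For every sufficiently large even $d$, there is a $(C,C/\sqrt d)$-model with $n=d$ and $C=C(\lambda)$ in which every linear function of $x$ has correlation at most $1/\lambda$ with every source. Its inverse is a polynomial of degree at most four, and $|\mathrm{Cov}(x,s)-I|\to0$ as $d\to\infty$.*

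For large $\lambda$, even a supervised linear encoder recovers almost nothing from this mixture. Theorem 1 still identifies all its sources with vanishing error.

### 2.4 A polynomial-time blind algorithm matches supervised regression

Let $\psi_1,\dots,\psi_p$ be $C^2$ features on $\mathbb R^n$, such as monomials. Assume that they and their first two derivatives can be evaluated, and that $|\nabla\psi_j|,|\nabla^2\psi_j|\le R$ on the range of $F$, where $R\ge1$. Define the convex set of candidate encoders
$$\mathcal G=\Big\{g=\sum_jw_j(\psi_j-\mathrm E\psi_j(x)):\ |w|\le R,\ \|\nabla g(x)\|_4\le L,\ \|\nabla^2g(x)\|_4\le\epsilon\Big\}.$$
Write $\kappa_k=\mathrm Es_k^4-3$ and $H=\mathrm{Cov}(x,s)$.

**Theorem 4 (efficient separation).** *Let $s$ be $K$-regular, and let $F$ be $C^2$ with $|DF|\le L$ and $|D^2F|\le\epsilon$ on $\Omega$, where $L\ge1$ and $\epsilon>0$. Suppose that, for some $r\in(0,1]$ and all $k$ and $v$,*
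$$|\kappa_k|\ge r,\qquad |Hv|\ge r|v|,\qquad \min_{g\in\mathcal G}\mathrm E(g(x)-s_k)^2\le\alpha.$$
*There are $c,C>0$, depending only on $K,L,r$, such that the following holds when $\alpha+\epsilon^{1/3}\le c$. Given $K,L,r,R,\epsilon,\alpha$, a randomized algorithm uses $(2npR/\epsilon)^C$ unlabeled samples and arithmetic operations. With probability at least $0.99$, it returns $d$ functions which, after reordering and sign changes, satisfy*
$$\mathrm E(u_k(x)-s_k)^2\le C(\alpha+\epsilon^{1/3})\quad\text{for every }k. \tag{2.6}$$

The algorithm starts from a random spectral guess. It then runs FastICA (Hyvärinen & Oja, 1997), with the linear regression step replaced by regression onto a multiple of $\mathcal G$. The linear part $Hs$ may carry an arbitrarily small fixed fraction of the variance, and no spectral gap is required.

For the mixture of Proposition 2, monomials of degree at most four give $\alpha=0$, with $p$ and $R$ polynomial in $d$. All its sources are therefore recovered in polynomial time with error $O(d^{-1/6})$.

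## 3 Discussion

These results separate two roles of dimensionality. Many sensors can make the inverse approximately linear. Many sources make the solution approximately unique among smooth, well-conditioned maps.

Linearity of the encoder does not by itself give uniqueness. Take $s,\tilde s$ from Theorem 3(b) and observe $(s,\tilde s)\in\mathbb R^{2d}$. Both coordinate projections are linear encoders with independent, non-Gaussian outputs that determine the observation, yet their individual outputs are nearly uncorrelated.

The theory has limits. It excludes discrete and heavy-tailed sources and nonsmooth activations, and the constants grow with $L$. The algorithm needs features that can approximate the inverse, and its polynomial degree is large. On the particular model of Isomura & Toyoizumi (2021), their error of order $\epsilon^2$ is smaller than our worst-case bound, although Theorem 3 excludes that rate over the whole class. We do not claim that the powers of $\gamma$, $\iota$, or $\epsilon$ in (2.3), Theorem 2, and (2.6), respectively, are optimal.

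## 4 Methods

Constants $c,C$ may change between lines and never depend on the dimensions.

For a $K$-regular source vector, write $s_k=\varphi_k(z_k)$, where the $z_k$ are independent standard logistic variables and $\varphi_k^{-1}=\log(P_k/(1-P_k))$. Regularity says that $\varphi_k$ is $K$-Lipschitz.

Bobkov & Houdré (1997) proved that the Cheeger constant of a product of logistic laws is bounded below independently of the dimension. They also showed that, on the line, the Cheeger constant is $\operatorname{ess\,inf}p/\min(P,1-P)$. A $\Lambda$-Lipschitz map lowers this constant by at most a factor $\Lambda$. We use two consequences.

**(R)** A standardized $\Lambda$-Lipschitz function of $s$ that has a density is $CK\Lambda$-regular.

**(P)** If $\mathrm E_J$ integrates out the coordinates in $J$, then
$$\|g-\mathrm E_Jg\|_q\le CK\|\nabla_Jg\|_q,\qquad q=2,4,8.$$
For $q=2$ this is the Poincaré inequality. The other cases follow by applying it to $(g-\mathrm E_Jg)^{q/2}$, conditionally on the remaining coordinates.

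Call a scalar function $g$ of $s$ *$(\Lambda,\epsilon)$-flat* if it is $C^2$ and Lipschitz on $\Omega$, and
$$\mathrm Eg=0,\qquad\|\nabla g\|_4\le\Lambda,\qquad\|\nabla^2g\|_4\le\epsilon.$$
Its *coefficients* are $c_k=\mathrm E[gs_k]$. By (P) and Bessel's inequality, $\sum c_k^2\le C$. In Lemmas 1, 2, 4, and 5, the sources are $K$-regular and constants depend only on $K$ and $\Lambda$.

### 4.1 Lemma 1

*If $g$ is $(\Lambda,\epsilon)$-flat, then $\|\partial_kg-c_k\|_4\le C\epsilon$ for every $k$. For every set $J$ of coordinates,*
$$\Big\|g-\sum_{k\in J}c_ks_k-\mathrm E_Jg\Big\|_4\le C\epsilon\sqrt{|J|}.$$

*Proof.* Let $a_k=\mathrm E\partial_kg$. By (P), $\|\partial_kg-a_k\|_4\le C\epsilon$. Applying (P) in coordinate $k$ gives $\|g-a_ks_k-\mathrm E_kg\|_4\le C\epsilon$. Its inner product with $s_k$ shows that $|c_k-a_k|\le C\epsilon$, which proves the first claim.

For the second, apply (P) to $g-\sum_Jc_ks_k$. The squared $L^4$ norm of its gradient in $J$ is at most $\sum_J\|\partial_kg-c_k\|_4^2$. $\square$

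### 4.2 Lemma 2

*Let $g$ be $(\Lambda,\epsilon)$-flat with $\max_k|c_k|\le\delta$. For $\Psi(y)=e^{\mathbf ity}$ or $\Psi(y)=y^3$,*
$$\big|\mathrm E[g\Psi(g)]-\mathrm E[g^2]\,\mathrm E\Psi'(g)\big|\le C\sqrt{\delta+\epsilon}\;\|\Psi'(g)\|_4.$$

*Proof.* Run the diffusion $dZ=-\tanh(Z/2)\,d\sigma+\sqrt2\,dW$ independently in each coordinate. It is reversible for the logistic law. Let $P_\sigma$ be its semigroup, and put $\bar g=g\circ\varphi$. For $\tau>0$, integration by parts gives
$$\mathrm E[g\Psi(g)]=\mathrm E[T\Psi'(g)]+\mathrm{Cov}(P_\tau\bar g,\Psi(g)),\qquad T=\int_0^\tau\nabla\bar g\cdot\nabla P_\sigma\bar g\;d\sigma.$$
The Poincaré inequality gives $\|P_\tau\bar g\|_2\le Ce^{-c\tau}$ and bounds the standard deviation of $\Psi(g)$ by $C\|\Psi'(g)\|_4$. The same identity with $\Psi(y)=y$ gives $|\mathrm ET-\mathrm Eg^2|\le Ce^{-c\tau}$. The quantity to be estimated is therefore at most
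$$\big(\sqrt{\mathrm{Var}\,T}+Ce^{-c\tau}\big)\|\Psi'(g)\|_4. \tag{4.1}$$

Fix $\sigma$ and the Brownian path $W$. Since the drift is decreasing, the map $z_k\mapsto Z_{\sigma,k}$ is 1-Lipschitz. Thus $\chi_k(z_k)=\varphi_k(Z_{\sigma,k})$ is $K$-Lipschitz. With $s^*=\chi(z)$, the integrand of $T$ equals $\mathrm E_WS$, where
$$S=\sum_kS_k,\qquad S_k=a_k(z_k)\,\partial_kg(s)\,\partial_kg(s^*),\qquad a_k=\varphi_k'\chi_k',\quad|a_k|\le K^2.$$
When both $z$ and $W$ are random, $s^*$ has the law of $s$. Jensen's inequality, the Efron–Stein inequality, and the one-dimensional Poincaré inequality yield
$$\mathrm{Var}(\mathrm E_WS)\le2\sum_j\mathrm ES_j^2+C\sum_j\mathrm E\big(\partial_{z_j}(S-S_j)\big)^2. \tag{4.2}$$

No derivative of $a_j$ occurs in the last sum:
$$\partial_{z_j}(S-S_j)=\sum_{k\ne j}a_k\big[\varphi_j'\,\partial_{jk}g(s)\,\partial_kg(s^*)+\chi_j'\,\partial_kg(s)\,\partial_{jk}g(s^*)\big].$$
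Deleting the diagonal of a matrix at most doubles its operator norm. This vector, indexed by $j$, therefore has length at most
$$2K^3\big(|\nabla^2g(s)||\nabla g(s^*)|+|\nabla g(s)||\nabla^2g(s^*)|\big).$$
Hence the last sum in (4.2) is at most $C\epsilon^2$.

The first sum is at most $K^4\sum_j\mathrm E(\partial_jg)^4$. By Lemma 1 and (P),
$$\begin{aligned}\sum_j\mathrm E(\partial_jg)^4&=\sum_j\big(\mathrm E(\partial_jg)^2\big)^2+\sum_j\mathrm{Var}\big((\partial_jg)^2\big)\\&\le\Lambda^2(\delta+C\epsilon)^2+C\,\mathrm E\big[|\nabla g|^2|\nabla^2g|^2\big]\le C(\delta+\epsilon)^2.\end{aligned}$$
Thus $\sqrt{\mathrm{Var}\,T}\le C\tau(\delta+\epsilon)$. Use $e^{-c\tau}\le C/\tau$ and optimize $\tau$ in (4.1). $\square$

*Remark.* This is a variant of the second-order Poincaré inequality of Chatterjee (2009), and the proof follows his strategy. Separating $S_j$ avoids any assumption on $\varphi_j''$. For Gaussian latent variables, related statements are known as Gaussian equivalence (Goldt et al., 2022).

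### 4.3 Lemma 3

*Let $X,Y$ be standardized, with $\rho=\mathrm E[XY]$ and $M=\mathrm E|X|^3<\infty$. Suppose that*
$$Y=\rho X+U+e,\qquad X=\rho Y+V+e',$$
*where $U$ is centered and independent of $X$, $V$ is centered and independent of $Y$, and $\|e\|_2,\|e'\|_2\le\theta$. Then*
$$\gamma(X)^2\,|\rho|(1-\rho^2)\le256M\theta.$$

*Proof.* We may assume $0<|\rho|<1$ and $\gamma=\gamma(X)>0$. Fix $0<|t|\le1$. Since $e'$ is centered, the second decomposition gives
$$\big|\mathrm E[Xe^{\mathbf itY}]-\mathbf i\rho t(1+b_Y(t))\phi_Y(t)\big|=\big|\mathrm E[e'(e^{\mathbf itY}-1)]\big|\le\theta|t|.$$
Put $Z=X-\mathbf i\rho t(1+b_X(\rho t))$. By (2.2), $\|Z\|_2\le3$ and $\mathrm E[Ze^{\mathbf i\rho tX}]=0$. Independence gives $\mathrm E[Ze^{\mathbf it(\rho X+U)}]=0$, and so $|\mathrm E[Ze^{\mathbf itY}]|\le3\theta|t|$.

Subtracting these estimates and using $|\phi_Y(t)|\ge1/2$ yields
$$|b_Y(t)-b_X(\rho t)|\le8\theta/|\rho|.$$
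The same holds with $X$ and $Y$ exchanged. Therefore $|b_X(t)-b_X(\rho^2t)|\le16\theta/|\rho|$.

Taylor's theorem gives $|b_X(t)|\le2M|t|$, and in particular $\gamma\le2M$. Iterating $N$ times, we obtain
$$\gamma\le\frac{16N\theta}{|\rho|}+2M\rho^{2N}\le\frac{16N\theta}{|\rho|}+\frac{2M}{N(1-\rho^2)}.$$
Take $N=\lceil4M/(\gamma(1-\rho^2))\rceil$. The last term is then at most $\gamma/2$, and $N\le8M/(\gamma(1-\rho^2))$. $\square$

*Remark.* The case $\theta=0$ is the two-variable Darmois–Skitovich theorem.

### 4.4 Lemma 4

*Let $s,\tilde s$ be $K$-regular source vectors on one probability space. Let $g_k$ be $(\Lambda,\epsilon)$-flat functions of $\tilde s$, and let $h_i$ be $(\Lambda,\epsilon)$-flat functions of $s$. Put*
$$\eta_k=\|s_k-g_k\|_2,\qquad\tilde\eta_i=\|\tilde s_i-h_i\|_2,\qquad\rho_k=\max_i|\mathrm E[s_k\tilde s_i]|,$$
*and let $i(k)$ attain the maximum. Then*
$$\gamma(s_k)^2\le C(\rho_k+\epsilon+\eta_k), \tag{4.3}$$
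$$\gamma(s_k)^2\rho_k(1-\rho_k^2)\le C(\epsilon+\eta_k+\tilde\eta_{i(k)}). \tag{4.4}$$

*Proof.* The coefficients of $g=g_k$ with respect to $\tilde s$ are at most $\rho_k+\eta_k$ in modulus. For $|t|\le1$, Lemma 2 gives
$$\big|\mathrm E[g(e^{\mathbf itg}-1)]-\mathbf it\,\mathrm E[g^2]\,\mathrm Ee^{\mathbf itg}\big|\le C|t|\sqrt{\rho_k+\eta_k+\epsilon}.$$
Replacing $g$ by $s_k$ changes the left side by at most $C|t|\eta_k$ and turns it into $|t\,b_{s_k}(t)\phi_{s_k}(t)|$. Since $\eta_k\le1+\|g\|_2\le C$, inequality (4.3) follows.

Let $i=i(k)$ and $\rho=\mathrm E[s_k\tilde s_i]$. Lemma 1 gives
$$\tilde s_i=\rho s_k+\mathrm E_kh_i+e,\qquad\|e\|_2\le C(\epsilon+\tilde\eta_i).$$
Here $\mathrm E_kh_i$ is centered and independent of $s_k$. Applying Lemma 1 to $g_k$ gives the reverse decomposition, with error $C(\epsilon+\eta_k)$. Lemma 3 proves (4.4), because $\mathrm E|s_k|^3\le C$ by (P). $\square$

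### 4.5 Lemma 5

*Let $0<\epsilon\le1$, and let $g_1,\dots,g_4$ be $(\Lambda,\epsilon)$-flat with bounded Hessians. Their joint cumulant satisfies*
$$\Big|\kappa(g_1,g_2,g_3,g_4)-\sum_k\kappa_k\prod_{a=1}^4\mathrm E[g_as_k]\Big|\le C\epsilon^{1/3}.$$

*Proof.* By polarization, take all four functions equal to $g$. Put $\delta=\epsilon^{2/3}$ and $J=\{k:|c_k|>\delta\}$, so that $|J|\le C/\delta^2$. By Lemma 1, $g$ is within $C\epsilon^{1/3}$ in $L^4$ of $\sum_Jc_ks_k+\mathrm E_Jg$. Their fourth cumulants differ by at most $C\epsilon^{1/3}$.

The summands are independent, so their cumulants add. By Jensen's inequality, $\mathrm E_Jg$ is $(\Lambda,\epsilon)$-flat, and its coefficients are at most $\delta$. Lemma 2 with $\Psi(y)=y^3$ bounds its fourth cumulant by $C\epsilon^{1/3}$. Finally, $\sum_{k\notin J}|\kappa_k|c_k^4\le C\delta^2$. $\square$

### 4.6 Derivation of identifiability and stability

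*Proof of Theorem 1.* Both mixing maps extend bi-Lipschitzly to their closed boxes, and both images equal the support of $x$. Thus $h=\tilde F^{-1}\circ F$ is an $L^2$-bi-Lipschitz bijection of the closed boxes. By invariance of domain, it maps interior onto interior. It is $C^2$ there because $\tilde F$ is a $C^2$ immersion. Differentiating $\tilde F\circ h=F$ twice gives
$$D\tilde F\;D^2h=D^2F-D^2\tilde F[Dh,Dh].$$
Consequently $\|D^2h(s)\|_4\le(L+L^5)\epsilon$, and symmetrically for $h^{-1}$.

The components of $h$ and $h^{-1}$ are therefore $(C,C\epsilon)$-flat, and $\tilde s=h(s)$ is $C$-regular by (R). Apply Lemma 4 with all $\eta_k,\tilde\eta_i$ equal to zero. Multiply (4.3) by $\gamma(s_k)^2(1-\rho_k^2)$, and use (4.4) and $\gamma(s_k)\le C$. This gives
$$\gamma(s_k)^4(1-\rho_k^2)\le C\epsilon.$$
The left side of (2.3) is $2(1-\rho_k)\le2(1-\rho_k^2)$. $\square$

*Proof of Theorem 2.* The map $h=G\circ F$ is bi-Lipschitz from $\mathbb R^d$ to itself, and hence onto. Both $h$ and $h^{-1}$ have curvature at most $C\epsilon$. Couple $u$ with the given source vector $\tilde s$ so that $\|u-\tilde s\|_2\le\eta\sqrt d$. Then
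$$\|h(s)-\tilde s\|_2+\|s-h^{-1}(\tilde s)\|_2\le C\eta\sqrt d.$$
Apply Lemma 4 to the centered components of $h^{-1}(\tilde s)$ and $h(s)$. Centering only reduces the errors, so $\sum_k\eta_k+\sum_i\tilde\eta_i\le C\eta d$.

By (4.3), either $\epsilon+\eta_k\ge c$ or $\rho_k\ge c$. Using (4.4) in the second case, we obtain in both cases
$$1-\rho_k^2\le C\big(\epsilon+\eta_k+\rho_k^2\,\tilde\eta_{i(k)}\big).$$
Bessel's inequality gives $\sum_{k:i(k)=i}\rho_k^2\le1$ for each $i$. Summation therefore yields $\sum_k(1-\rho_k^2)\le C(\epsilon+\eta)d$.

The same inequality shows that $i(k)$ is injective on $\{k:\rho_k^2>1/2\}$. Extend it to a permutation $\pi$, and choose the signs to make the correlations nonnegative. Then $\mathrm E(s_k\mp\tilde s_{\pi(k)})^2\le4(1-\rho_k^2)$ for every $k$. For $\eta\le1$, replacing $\tilde s$ by $u$ proves (2.4). (For $\eta>1$, where nothing is being recovered, this last step contributes $C\eta^2$; the bound (2.4) is asserted for $\eta\le1$.)

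For the last assertion, let $\tilde s$ have the product of the marginals of $u$. It is $C$-regular by (R). The inequality of Marton (1986) states that a law at divergence at most $\iota d$ from a product law can be coupled with it so that $d^{-1}\sum_i\Pr(u_i\ne\tilde s_i)\le\sqrt{\iota/2}$. Fourth moments are bounded by (P). Cauchy–Schwarz then gives $\|u-\tilde s\|_2\le C\iota^{1/8}\sqrt d$, and the first assertion applies. If $C\iota^{1/8}>1$, the claim is trivial because $u$ is standardized. $\square$

### 4.7 Construction of the lower bounds

*Proof of Theorem 3(a).* We use standard logistic coordinates $z$, with joint density $p$. Standardizing them changes only absolute constants. Put $N=d-1$ and $\omega=\epsilon^{-1/2}$, so that $N\ge\omega^6$. Define
$$\ell(y)=\tanh(y/2),\qquad w(y)=\frac{\sin\omega y}{\omega},\qquad\zeta=w'-\ell w.$$
For a small absolute constant $a>0$, consider the vector field
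$$X_1=\frac a{\omega\sqrt N}\sum_{j\ge2}\zeta(z_j),\qquad X_j=\frac a{\omega\sqrt N}\,\ell(z_1)w(z_j)\quad(j\ge2).$$
Since $\partial_j\log p=-\ell(z_j)$,
$$\frac{\operatorname{div}(pX)}p=-\ell(z_1)X_1+\frac{a\,\ell(z_1)}{\omega\sqrt N}\sum_{j\ge2}\zeta(z_j)=0.$$
The derivatives of $\ell$ are bounded, $|\zeta'|\le C\omega$, and $|\zeta''|\le C\omega^2$. Direct differentiation gives
$$|DX|\le Ca,\qquad|D^2X|\le Ca\Big(\frac1{\omega^2}+\frac\omega{\sqrt N}\Big)\le Ca\epsilon,\qquad|(X_2,\dots,X_d)|\le a\epsilon.$$

The time-one flow $h$ of $X$ preserves $p$. By Grönwall's inequality, it is $e^{Ca}$-bi-Lipschitz with curvature at most $Ca\epsilon$. For small $a$, the mixing maps $h$ and the identity thus give two $(2,\epsilon)$-models with the same data law, and $\tilde z=h(z)$.

Along the flow, the last $N$ coordinates together move by at most $a\epsilon$. Since $X_1$ depends only on them,
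$$h_1(z)-z_1=X_1(z)+O(\epsilon).$$
Now $\mathrm E\zeta=0$, and $\mathrm E\zeta^2\to1/2$ as $\omega\to\infty$. Hence $\mathrm EX_1^2=a^2\epsilon\,\mathrm E\zeta^2$, and $c\epsilon\le\mathrm E(\tilde z_1-z_1)^2\le C\epsilon$ for small $\epsilon$. Every other signed component of $\tilde z$ is at distance at least $c$ from $z_1$, because $\|\tilde z-z\|_2\le C\sqrt\epsilon$. $\square$

*Proof of Theorem 3(b).* Let $z$ now be standard Gaussian, and let $s_k=\varphi(z_k)$ with $\varphi(y)$ proportional to $y+\frac12\sin y$. This law is regular. It is non-Gaussian because $\varphi$ is increasing and not affine.

Let $O$ be the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/d}$ in modulus. The map $h=\varphi\circ O\circ\varphi^{-1}$ preserves the source law, is 3-bi-Lipschitz, and has bounded curvature. The Hermite expansion gives $|\mathrm E[s_kh_i(s)]|\le|O_{ik}|$. Again compare $h$ with the identity. $\square$

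### 4.8 Curvature of the examples

We use two Gaussian estimates, in which $\xi$ denotes a standard Gaussian vector.

**(G1)** Let $\Gamma$ be a standard Gaussian matrix with $q$ columns, and let $\nu\le\beta|\cdot|$ be a seminorm. With probability at least $1-2e^{-q}$,
$$\sup_{|v|=1}|\nu(\Gamma v)-\mathrm E\nu(\xi)|\le C\beta\sqrt q.$$
This is Theorem 11.1.5 of Vershynin (2018) combined with Gaussian concentration.

**(G2)** Let $B$ have $n$ rows and independent $\mathcal N(0,1/n)$ entries. For a bounded set $Y$, put $w(Y)=\mathrm E\sup_{y\in Y}|\xi\cdot y|$. With probability at least $1-2e^{-d}$ (Liaw et al., 2017),
$$\sup_{y\in Y}\big||By|-|y|\big|\le\frac C{\sqrt n}\Big(w(Y)+\sqrt d\,\sup_{y\in Y}|y|\Big).$$

*Proof of Proposition 1.* Put $\Phi(s)=\sqrt{d/m}\,f(As+a)$ and $\epsilon=\sqrt{d/m}+1/\sqrt d$. By (G1), all unit vectors $v$ satisfy
$$|Av|\le2\sqrt{m/d},\qquad|Av|_{\ell^1}\ge\frac m{2\sqrt d},\qquad|Av|_{\ell^4}\le C\Big(1+\frac{m^{1/4}}{\sqrt d}\Big).$$
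The first and third bounds give $|D\Phi|\le C$ and $|D^2\Phi|\le C\epsilon$.

Take distinct $s,s'$ in the ball, and let $v=(s-s')/|s-s'|$. Both $As+a$ and $As'+a$ have length at most $(2R+1)\sqrt m$. Outside a set of at most $m/64$ coordinates, their entries are therefore bounded by $16(2R+1)$. By Cauchy–Schwarz, the exceptional coordinates contribute at most $m/(4\sqrt d)$ to $|Av|_{\ell^1}$. The remaining part of $Av$ thus has Euclidean length at least $\frac14\sqrt{m/d}$. As $f'$ is bounded below on compact intervals,
$$|\Phi(s)-\Phi(s')|\ge c|s-s'|.$$
If $\inf f'>0$, no coordinates need be discarded and this holds globally. Case (i) follows.

For (ii), let $Y_1$ and $Y_2$ consist of all $D\Phi(s)v$ and all $D^2\Phi(s)[v,v']$, respectively, with $s\in\mathbb R^d$ and $v,v'$ unit vectors. We claim that
$$w(Y_1)\le C\sqrt d,\qquad w(Y_2)\le C\epsilon\sqrt d. \tag{4.5}$$
Write $f^{(j)}(y)=f^{(j)}(-\infty)+\int\mathbf 1\{y>t\}\,df^{(j)}(t)$. This places $Y_j$ in a constant multiple of the closed symmetric convex hull of the vectors $\mathbf 1_E\odot b$. Here $\odot$ is the entrywise product, $E=\{i:(As+a)_i>t\}$, and $b$ is $\sqrt{d/m}\,Av$ or $\sqrt{d/m}\,Av\odot Av'$, respectively.

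The sets $E$ are cut out by half-spaces in $\mathbb R^{d+1}$, so their VC dimension is at most $d+2$. For fixed $b$, apply Dudley's integral and the VC covering bound to the probability weights $b_i^2/|b|^2$ (Vershynin, 2018, Chapter 8). This gives
$$\mathrm E\sup_E\Big|\sum_{i\in E}\xi_ib_i\Big|\le C\sqrt d\,|b|.$$
The supremum is $|b|$-Lipschitz in $\xi$ and is a seminorm in $b$. Gaussian concentration over $1/4$-nets of size $9^d$ for $v$ and $v'$ now proves (4.5).

The closed convex hull of $Y_1$ has the same width as $Y_1$ and contains all normalized secants $(\Phi(s)-\Phi(s'))/|s-s'|$. Apply (G2) to this hull and to $Y_2$, with $n\ge Cd$. $\square$

*Proof of Proposition 2.* Put $N=d/2$ and split $s=(s',s'')$ into halves. Let $Q_1,Q_2\in\mathbb R^{N\times N^2}$ have independent $\mathcal N(0,N^{-2})$ entries. With expectations taken over the sources, define $x=(x',x'')$ by
$$\begin{aligned}x''&=s''+\lambda\zeta_1,&\zeta_1&=Q_1(s'\otimes s'-\mathrm E[s'\otimes s']),\\x'&=s'+\lambda\zeta_2,&\zeta_2&=Q_2(x''\otimes x''-\mathrm E[x''\otimes x'']).\end{aligned}$$
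All the following estimates hold with probability tending to one.

Applying (G1) to the matrix operator norm gives $|Q_j(v\otimes w)|\le C|v||w|/\sqrt N$. On any ball of radius $O(\sqrt N)$ about the origin, each of the two shears and its inverse is therefore $O(1)$-Lipschitz with curvature $O(N^{-1/2})$, and maps into another such ball. This proves (2.1). The inverse is a composition of two quadratic maps.

Let $y$ be $s'$ or $x''$, let $Q$ be the matrix applied to $y\otimes y$, and put $S=\mathrm{Cov}(y\otimes y)$. The law of $y$ does not depend on $Q$. By (P), $|\mathrm{Cov}(y)|\le C$ and $|S|\le C$. Since $\mathrm E|y|^2\ge N$,
$$\operatorname{tr}S=\mathrm E|y|^4-\operatorname{tr}(\mathrm{Cov}(y)^2)\ge N^2-CN.$$
Thus (G1) gives $QSQ^T\succeq(1-o(1))I$.

Let $y^*$ be $s$ in the first case and $(s,\zeta_1)$ in the second. The matrix $\mathrm{Cov}(y^*,y\otimes y)$ does not depend on $Q$, has norm at most $C$, and has rank at most $3N$. By (G1), its product with $Q^T$ has norm $O(N^{-1/2})$.

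We conclude that $x=s+\lambda\zeta$, where $|\mathrm{Cov}(\zeta,s)|=o(1)$ and $\mathrm{Cov}(\zeta)\succeq(1-o(1))I$. Hence $|H-I|=o(1)$ and $\mathrm{Cov}(x)\succeq(1+\lambda^2-o(1))I$, which gives the correlation bound. $\square$

### 4.9 Learning algorithm

We prove Theorem 4 with exact expectations and treat sampling at the end. Center $x$, and put $\theta=(\alpha+\epsilon^{1/3})^{1/2}$. By (P), $|H|\le C$. Fix a constant $M\ge1+2|H|/r^2$ such that $\sum_l|\kappa_lc_l^3|\le M$ whenever $|c|\le\max(1,3|H|/r)$.

The *update* of a function $g$ is defined as follows. Find $\hat g\in M\mathcal G$ that minimizes the convex objective
$$\mathrm E\hat g^2-2\kappa(g,g,g,\hat g)$$
to within $\theta^2$. If $\|\hat g\|_2<r/2$, abandon the current trial. Otherwise return $\hat g/\|\hat g\|_2$.

Let $T$ be the fourth cumulant tensor of $x$, and put $T[\Gamma]_{ij}=\sum_{a,b}T_{abij}\Gamma_{ab}$. A *trial* has three steps, with a constant $q$ chosen below.

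1. For $j=1,\dots,q$, draw an $n\times n$ standard Gaussian matrix $\Gamma_j$. Let $v_j$ be a unit eigenvector of $T[\Gamma_j]$ for an eigenvalue of largest modulus. Draw $t_j$ uniformly from $[-M,M]$ and put $b=\sum t_jv_j$. Abandon the trial if $|b|>3/r$.
2. Starting from $g=b\cdot x$, apply the update $1+\lceil\log_2(1/\theta)\rceil$ times.
3. Abandon the trial if the matrix $\kappa(g,g,x,x)$ has a second singular value larger than $\theta$. Otherwise update once more and record the result.

Repeating Gaussian contractions until one component dominates is an idea from tensor decomposition (Ma et al., 2016).

**The update cubes the coefficients.** By the chain rule, every function encountered is a $(C,C\epsilon)$-flat function of $s$ with bounded Hessian. These constants do not depend on $q$. If $g$ has coefficients $c_l$, put $y=\sum_l\kappa_lc_l^3s_l$. By Lemma 5, the objective equals $\|\hat g-y\|_2^2-\|y\|_2^2+O(\theta^2)$ throughout $M\mathcal G$. Since $\mathcal G$ is convex and symmetric, $y$ is within $M\sqrt\alpha$ of $M\mathcal G$. Hence
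$$\Big\|\hat g-\sum_l\kappa_lc_l^3s_l\Big\|_2\le C\theta. \tag{4.6}$$

**Every recorded function is close to a source.** Lemma 5 gives, in operator norm,
$$\kappa(g,g,x,x)=H\operatorname{diag}(\kappa_lc_l^2)H^T+O(\theta^2). \tag{4.7}$$
Let $c_*$ be the second largest $|c_l|$. The second singular value of the main term lies between $r^3c_*^2$ and $Cc_*^2$. Passing the test thus forces $c_*^2\le C\theta$. Apart from the term with the largest $|c_l|$, the sum in (4.6) then has norm at most $Cc_*^2\le C\theta$. Since $\|\hat g\|_2\ge r/2$, the recorded function is within $C\theta$ of some $\pm s_l$.

**A good start is recorded.** Fix $k$ and a small constant $\delta$. Suppose that the initial coefficients $c=H^Tb$ satisfy
$$\max_l|c_l-\mathbf 1\{l=k\}|\le(1+|H|)\delta. \tag{4.8}$$
By (4.6), the first update is not abandoned and is within $C(\delta^2+\theta)$ of $\pm s_k$. If an iterate is at a small distance $\rho$ from $\pm s_k$, the next is at distance at most
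$$C(\rho^3+\theta)\le\rho/2+C\theta.$$
Choose $\delta$ small enough for these statements. Step 2 then ends within $C\theta$ of $\pm s_k$. By (4.7), the tested singular value is at most $C\theta^2\le\theta$, so this source is recorded.

**A good start needs only boundedly many columns of $H$.** The function $\frac12|H\beta|^2-\beta_k$ is bounded below by $-1/(2r^2)$. Starting at $\beta=0$, repeatedly minimize it in any coordinate whose partial derivative exceeds $\delta$ in modulus. Each step gains at least $\delta^2/(2|H|^2)$, so the process stops within a constant number $q\ge|H|^2/(r\delta)^2$ of steps.

The resulting $\beta$ has at most $q$ nonzero entries and satisfies $|H^TH\beta-e_k|_{\ell^\infty}\le\delta$. The objective is nonpositive there, so $|H\beta|\le2/r$ and $|\beta|\le2/r^2$. Any $b$ within $\delta$ of $H\beta$ survives step 1 and satisfies (4.8).

**Each column appears with inverse-polynomial probability.** We first show that
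$$\mathrm E_\Gamma|T[\Gamma]|\le C\sqrt{\log2n}. \tag{4.9}$$
Let $\Sigma=\mathrm{Cov}(x)$, let $v$ be a unit vector, and let $S$ be a symmetric three-tensor of unit Frobenius norm. Then
$$\langle T,S\otimes v\rangle=\mathrm{Cov}\big(v\cdot x,\ S[x,x,x]-3S[\Sigma,x]\big).$$
The gradient of this cubic has components $3(x^TS_jx-\mathrm E[x^TS_jx])$, where the $S_j$ are the slices of $S$. The law of $x$ inherits a Poincaré inequality from $s$. Applying it twice, in the manner of Kothari & Steinhardt (2017), bounds the variance of the cubic by $C\sum_j\mathrm E|S_jx|^2\le C$.

Thus $T(\cdot,\cdot,\cdot,v)$ has bounded Frobenius norm. Equivalently, the matrix slices of $T$ satisfy $|\sum_{a,b}T_{ab}^2|\le C$. Now (4.9) follows from the bound
$$\mathrm E\Big|\sum_i\xi_iA_i\Big|\le\Big(2\log(2n)\,\Big|\sum_iA_i^2\Big|\Big)^{1/2}$$
for symmetric $n\times n$ matrices $A_i$ (Tropp, 2015, Theorem 4.1.1).

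Fix a column $H_l$. There is a unit vector $v$ with $H^Tv=r_le_l$ and $r_l\ge r$. Decompose $\Gamma=\lambda vv^T+\Gamma'$, where $\lambda=v^T\Gamma v$ is standard Gaussian and independent of $\Gamma'$. Lemma 5 gives
$$T[vv^T]=\kappa_lr_l^2H_lH_l^T+O(\theta^2),$$
and the main term has norm at least $r^5$. By Jensen's and Markov's inequalities, (4.9) implies $|T[\Gamma']|\le C\sqrt{\log2n}$ with probability at least $1/2$. For any constant $C_1$, the independent event $\lambda\ge C_1\sqrt{\log2n}$ has probability at least $(2n)^{-C}$.

Choose $C_1$ large and then $\theta$ small. On these two events, the leading eigenvector of $T[\Gamma]$ is within $\delta/(2qM)$ of $\pm H_l/|H_l|$. The $q$ draws are independent, and each $t_j$ lands within $\delta/(2q)$ of its required value with constant probability. Therefore $|b-H\beta|\le\delta$ with probability at least $(2n)^{-C}$.

Since $d\le n$, polynomially many trials record every source with probability at least $0.999$. Any two recorded functions have correlation within $C\theta$ of $0$ or $\pm1$. Keeping one function from each highly correlated group gives (2.6).

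**Finite samples suffice.** The algorithm uses moments of $(x,\psi(x))$ of order at most four, together with the two constraints defining $\mathcal G$. By (P), the centered coordinates have $L^8$ norm at most $CR$. Chebyshev's inequality therefore estimates all means and centered moments to any prescribed inverse-polynomial accuracy from polynomially many samples. All coefficient vectors are polynomially bounded, so the resulting errors are absorbed uniformly in the estimates above.

The constraint integrands $|\nabla g|^4$ and $|\nabla^2g|^4$ are polynomially bounded and polynomially Lipschitz in $w$. Hoeffding's inequality and a net of $\{|w|\le R\}$ estimate their means uniformly to within $\epsilon^4$, again with polynomially many samples. The empirical class with thresholds $2L$ and $2\epsilon$ then lies between $\mathcal G$ and $3\mathcal G$, which changes only constants.

The coefficient set of this class is convex, is contained in a ball of radius $R$, and contains one of radius $\epsilon/(R\sqrt p)$. Its constraints can be evaluated efficiently. The ellipsoid method therefore performs each update in polynomial time. This completes the proof of Theorem 4. $\square$
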